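# ReLU Networks Can Memorize with Surprisingly Few Linear Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of regions into which a ReLU network divides its input space is a standard measure of expressivity. Hanin and Rolnick distinguished activation regions from linear regions, and suggested that bounds on region counts limit what a network can memorize. We determine how many regions of each kind are needed to fit $m$ randomly labeled uniform points in a fixed dimension $d$, with no restriction on the architecture. In every dimension, $\Theta(m)$ activation regions are necessary and sufficient. The same holds for linear regions when $d\le2$. For every $d\ge3$, however, $\Theta(m^{1/d})$ linear regions are necessary and sufficient for any fixed accuracy strictly between $1/2$ and $1$. For perfect accuracy the answer is $m^{2/(d+1)}$, up to a factor $(\log m)^{1/(d+1)}$.

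## 1 Introduction

How complicated must a function be in order to fit noise? Neural networks can fit random labels [3, 20], and for ReLU networks it is natural to measure the cost by counting pieces. Hanin and Rolnick [8] separated two such counts. *Activation regions* are the convex sets on which the on/off state of every neuron is fixed. *Linear regions* are the maximal connected open sets on which the network is affine.

Under assumptions on gradients and biases, they bounded the expected number of activation regions in a cube by $O((\#\text{neurons})^d)$, where $d$ is the input dimension. They also argued that the two counts are close for generic weights. Taking as given that memorization needs many regions, they read their bound as a limit on memorization, and they tested this on random points in the plane [8, §4.1].

In this article, we ask how far that reasoning can be taken. For $m$ random points with random labels, we find that the least possible number of regions is as follows.

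| | $d\le 2$ | $d\ge3$, fixed accuracy in $(\frac12,1)$ | $d\ge 3$, perfect accuracy |
|---|---|---|---|
| Activation regions | $\Theta(m)$ | $\Theta(m)$ | $\Theta(m)$ |
| Linear regions | $\Theta(m)$ | $\Theta(m^{1/d})$ | $m^{2/(d+1)}$, up to $(\log m)^{1/(d+1)}$ |

Our main contributions are:

- We prove that beating chance by a fixed margin requires $\Omega(m)$ activation regions, with no logarithmic loss. This establishes the premise of [8] in its strongest form.
- We prove the same bound for linear regions in the plane.
- We show that it fails for linear regions in every higher dimension. For $d\ge3$, any labeling of an $n\times\dots\times n$ grid can be fitted with $O(n)$ linear regions (see §4). We also prove the corresponding lower bounds in the table.
- We deduce that networks with $p$ linear regions have VC dimension $\Theta(p)$ for $d\le2$ and $\Theta(p^d)$ for $d\geq3$.

The difference comes from topology. One affine function can serve many distant data points, but it counts as one linear region only if the places where it is used are joined together. In the plane the joining paths block each other. In three dimensions they need not.

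Section 2 gives definitions and basic properties. Section 3 states the main result, Theorem 4, and explains the ideas behind it. Section 4 describes the construction. Proofs are in the appendices.

### 1.1 Relation to Prior Work

The cost of memorization is usually measured in neurons or parameters [4, 16, 17, 18]. Recent refinements of [8] concern random initialization [10, 13], and region counts under random labels have been studied empirically in [14]. Different definitions of a region are compared in [5, 15].

For our question, interpolation along a line uses $m+1$ regions, and the standard growth-function argument shows that $\Omega(m/\log m)$ activation regions are needed. We know of no earlier linear lower bound for $d\ge2$, and of no earlier construction with $o(m)$ linear regions in fixed dimension. Our lower bound holds for all decision trees with affine tests. For that class the logarithm cannot be removed on arbitrary point sets, because unions of $k$ half-spaces in $\mathbb R^4$ have VC dimension $\Omega(k\log k)$ [6].

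We borrow several tools.

- Macbeath regions and their packing properties are classical for a single convex body [1, 7, 11]. We apply them to all cells of a tree at once.
- The planar argument uses Euler's formula, as in [19], and Miller's separator theorem [12]. Recursing on polygons with few sides is familiar from [2].
- The exponent $2/(d+1)$, and the use of close pairs of points to obtain it, come from Har-Peled and Jones [9], who separate random points by hyperplanes. Their $n$ hyperplanes create about $n^d$ cells. Our construction labels all of these cells with only $O(n)$ connected linear regions.

## 2 How to Think about Regions and Labels

Throughout, $d$ is fixed, $Q=[0,1]^d$, and networks are feed-forward ReLU networks with one affine output. A function $f$ *fits* a labeled point $(x,y)\in\mathbb R^d\times\{\pm1\}$ if $yf(x)>0$.

**Definition 1** (Activation Regions and Linear Regions). *A neuron is on at $x$ if its pre-activation, bias included, is positive there, and off otherwise. The activation regions of a network are the non-empty interiors of the sets of inputs sharing an on/off pattern. Its linear regions are the connected components of the set of points near which it is affine.*

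These agree with Definitions 1 and 2 of [8], except that we do not discard open sets on which a pre-activation vanishes identically.

### 2.1 Activation Regions and Cutting Trees

**Definition 2** (Cutting Trees). *A cutting tree is a finite binary tree of convex bodies with root $Q$, in which a hyperplane divides each internal node into its two children. The tree signs $f$ if, on the interior of each leaf, either $f\ge0$ or $f\le0$.*

**Lemma 1** (Regions as Leaves). *A network with at most $k$ activation regions meeting $Q$ is signed by a cutting tree with at most $2k$ leaves. The same holds for a network with at most $k$ linear regions, if it has one hidden layer or if $d=1$.*

### 2.2 Linear Regions and Hyperplane Arrangements

Linear regions need not be convex, and in general they obey a much weaker constraint. Call the affine functions computed on the linear regions the *pieces* of the network.

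**Lemma 2** (Pieces Determine Signs). *If every piece of $f$ has the same sign in $\{-,0,+\}$ at $x$ as at $x'$, then $f(x)>0$ if and only if $f(x')>0$.*

In the plane, connectedness gives more.

**Lemma 3** (Planar Regions as Triangles). *Let $f:\mathbb R^2\to\mathbb R$ have $p$ linear regions. Every bounded set can be covered by at most $12p$ triangles with disjoint interiors, on each of which $f\ge0$ or $f\le0$.*

We prove Lemmas 1–3 in Appendix A.

## 3 Main Result

### 3.1 Formal Statement

Let $x_1,\dots,x_m$ be uniform in $Q$ and let $y_1,\dots,y_m$ be uniform in $\{\pm1\}$, all independent. Consider the networks, of any architecture, that fit at least $(1-\varepsilon)m$ of these points. Write $\mathrm{Act}(\varepsilon)$ for the least number of activation regions of such a network, and $\mathrm{Lin}(\varepsilon)$ for the least number of linear regions.

**Theorem 4** (Counting the Regions Needed to Memorize). *Fix $d\ge1$ and $0<\gamma<\frac12$. There exist $c,C>0$ such that, for any sequence $\varepsilon=\varepsilon(m)\in[0,\frac12-\gamma]$, the following hold with probability tending to $1$ as $m\to\infty$.*

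*(a) We have $cm\le \mathrm{Act}(\varepsilon)\le m+1$. The lower bound holds even if only regions meeting $Q$ are counted.*

*(b) If $d\le2$, then $cm\le\mathrm{Lin}(\varepsilon)\le m+1$.*

*(c) If $d\ge3$, then, with $m/0=\infty$,*
$$c\,\min\Big\{\Big(\frac m\varepsilon\Big)^{\frac1d},\ \Big(\frac{m^2}{\log m}\Big)^{\frac1{d+1}}\Big\}\ \le\ \mathrm{Lin}(\varepsilon)\ \le\ C\,\min\Big\{\Big(\frac m\varepsilon\Big)^{\frac1d},\ m^{\frac2{d+1}}\Big\}.$$
*The upper bound is attained with $O(m)$ neurons and a depth depending only on $d$. A network with one hidden layer needs at least $cm$ linear regions.*

**Corollary 5.** *The largest set on which networks with at most $p$ linear regions can fit every labeling has size $\Theta(p)$ for $d\le2$ and $\Theta(p^d)$ for $d\ge3$.*

Parts (a) and (b) are proved in Appendices B and C. Part (c) and the corollary are proved in Appendix E.

**Remark 1.** A network has no more linear regions than activation regions [8, Lemma 3]. For $d\ge3$ this inequality is far from reversible, even after changing the network. Taking $\varepsilon=\frac14$ gives functions with $p$ linear regions such that every network of the same sign has $\Omega(p^d)$ activation regions.

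### 3.2 Geometric Intuition

We first explain the lower bound in (a) informally. A cutting tree with $k$ leaves can have long, thin leaves, and describing each one separately costs about $\log k$ bits. We avoid this cost by considering the local shapes of all cells of the tree together. At volume $s$ there are only $O(1/s)$ essentially different shapes, and the shapes form a connected subset of a fixed graph of bounded degree. Such a subset can be described with a constant number of bits per vertex. Going down to volume about $1/k$ therefore costs $O(k)$ bits, whereas beating chance on $m$ labels takes $\Omega(m)$ bits.

For the upper bound in (c), place a bump with steep walls and a flat roof in each positive cell of a grid with $n^d$ cells. The bumps use only $O(n)$ affine functions, but each bump has its own linear regions. We join the corresponding walls along a row of bumps by a thin rod that has one wall in the same plane. The rod is taller than the bumps, so they do not cut its other walls apart. Roofs are joined by a rod of the same height that clips one edge of each bump.

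This replaces $n^d$ objects needing connections by $O(n^{d-1})$ rods. We join the rods by thinner rods, and repeat until $O(n)$ remain. When $d\ge3$, the rods can avoid each other.

### 3.3 Is Theorem 4 Sharp?

Parts (a) and (b) are sharp up to constants. So is (c) whenever the allowed number of errors $\varepsilon m$ is at least $m^{2/(d+1)}\log m$. For fewer errors, the two bounds differ by a factor $O((\log m)^{1/(d+1)})$, and we have not closed this gap.

By (a), a network with $O((\#\text{neurons})^d)$ activation regions in $Q$, as in [8, Theorem 5], can memorize only $O((\#\text{neurons})^d)$ random points. In the plane, no better conclusion follows from that region count. Indeed, the network of [18] memorizes $m$ points with two hidden layers of width $O(\sqrt m)$. It sees only a one-dimensional projection of its input, so it has $O(m)$ activation regions.

## 4 Minimizing the Number of Linear Regions

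The upper bound in Theorem 4(c) comes from a deterministic statement.

**Theorem 6** (Fitting a Grid). *Let $d\ge3$, and let $X$ be a finite labeled set lying in the open cells of an $n\times\dots\times n$ grid. Call a point crowded if its cell contains a point of the opposite label, and let $q$ be the number of crowded points. Some network with at most*
$$(2d+1)^d\,n+1$$
*linear regions fits all uncrowded points. With at most $(2d+1)q$ further linear regions, all of $X$ can be fitted. Both networks have $O(|X|)$ neurons and a depth depending only on $d$.*

We give the construction here and verify it in Appendix D.

### 4.1 The Boxes

A *box* is a product of $d$ closed intervals, called its *sides*. Scale the grid so that its cells are $z+(0,1)^d$ with $z\in\{1,\dots,n\}^d$.

The boxes come in families, indexed by the nodes of a rooted tree whose leaves have depth $d-1$. Every other node has $2d$ *wall children* $(i,\pm)$, for $1\le i\le d$, and one *roof child*. We attach the following data to each node $u$.

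**A height.** The root has height $1$. A roof child has the height of its parent, and a wall child has that height plus $1$.

**A cube $J_u\subset(0,1)^d$.** Put $J_{\rm root}=[0.4,0.6]^d$ and $\rho=1/(100d)$. Given $J_u$, translate and scale so that $J_u=[-1,1]^d$, and number the wall children by $\nu=1,\dots,2d$.

- The roof child gets the cube $[1-\rho,1+\rho]^d$.
- The wall child $(i,\pm)$ with number $\nu$ gets the cube of side length $\rho^2$ inside $J_u$ that has a facet in $\{x_i=\pm1\}$, and whose center has all other coordinates equal to $\nu/(2d+1)$.

We write $J_{u,k}$ for the $k$th side of $J_u$ in the original coordinates.

**A set of directions $K_u$.** Put $K_{\rm root}=\{1,\dots,d\}$. Let $j<j'$ be the two smallest elements of $K_u$. Each child $c$ gets a *long direction* $j_c$. This is $j'$ for the two children $(j,\pm)$, and $j$ for all other children. Put $K_c=K_u\setminus\{j_c\}$.

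**A family of boxes.** The boxes of the root are $z+J_{\rm root}$, for those cells that contain a positive point and no negative point. For each box $B$ of $u$ and each child $c$, define a box $B_c$ as follows.

- Its side in direction $j_c$ is the convex hull of $(1-a)+J_{c,j_c}$ and $(n+a)+J_{c,j_c}$. Here $a=1$ for a roof child and $a=2$ for a wall child.
- Its side in a direction $k\ne j_c$ is $z_k+J_{c,k}$, where $z_k$ is the floor of the right endpoint of the $k$th side of $B$. If $c=(k,-)$, use the left endpoint instead.

The boxes of $c$ are the distinct boxes $B_c$. All boxes of $u$ in one row in direction $j_c$ give the same $B_c$. By induction, the boxes of any node $u$ are translates of each other by integer vectors supported on $K_u$. In each direction of $K_u$, their coordinates have floor in $\{1,\dots,n\}$. Thus $u$ has at most $\min\{n^{|K_u|},|X|\}$ boxes, and a leaf has at most $n$.

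**Lemma 7** (Incidences). *Two distinct boxes meet only if they are $B$ and $B_c$ for some $B$ and $c$. Moreover, for some $\delta>0$, no box of a non-root node meets any of the cubes $z+[\frac12-\delta,\frac12+\delta]^d$.*

### 4.2 The Network

We make three adjustments, none of which changes the incidences among the boxes above.

1. Move the boxes by an increasing homeomorphism of each axis that fixes the integers. Choose it so that the images of the central cubes in Lemma 7 contain $X$ in their interiors.
2. If all of $X$ is to be fitted, add a tiny cube of height $1$ around each crowded positive point, disjoint from all other boxes and data points.
3. Enlarge all boxes by the same tiny amount, so that in no direction is a number both a left endpoint and a right endpoint.

Every hyperplane $\Pi$ that contains a facet now has a well-defined inner side. Let $\ell_\Pi$ be the signed distance to $\Pi$, positive on that side. For a box $B$ of height $h_B$, let $\varphi_B$ be the minimum of $\ell_\Pi$ over its $2d$ facets. For a large constant $\Lambda$, define
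$$f_B=\min\{h_B,\ \Lambda\varphi_B\},\qquad f=\max\{0,\ \max_Bf_B\}.\tag{1}$$
The network computes $f-\frac12$.

## 5 Conclusion

Memorizing random labels costs a constant number of activation regions per point in every fixed dimension. It costs equally many linear regions on the line, in the plane, and with one hidden layer. In dimension three and above, depth makes polynomially fewer linear regions sufficient.

Our construction relies on exact coincidences between weights. It is therefore consistent with the generic comparison in [8, Appendix B.4], and we do not claim that gradient descent finds it. It does show that an argument from few regions to limited memorization depends on which regions are counted, in a way that planar experiments cannot reveal.

## References

[1] A. Abdelkader and D. Mount. Economical Delone sets for approximating convex bodies. *SWAT*, 2018.

[2] A. Adamaszek and A. Wiese. Approximation schemes for maximum weight independent set of rectangles. *FOCS*, 2013.

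[3] D. Arpit et al. A closer look at memorization in deep networks. *ICML*, 2017.

[4] E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity* 4, 1988.

[5] K.-L. Chen, H. Garudadri, and B. Rao. Improved bounds on neural complexity for representing piecewise linear functions. *NeurIPS*, 2022.

[6] M. Csikós, N. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR* 20, 2019.

[7] G. Ewald, D. Larman, and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17, 1970.

[8] B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*, 2019. arXiv:1906.00904.

[9] S. Har-Peled and M. Jones. On separating points by lines. *Discrete Comput. Geom.* 63, 2020.

[10] J. Kogan, H. Jananthan, and J. Kepner. Complexity of one-dimensional ReLU DNNs. arXiv:2512.08091.

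[11] A. M. Macbeath. A theorem on non-homogeneous lattices. *Ann. of Math.* 56, 1952.

[12] G. Miller. Finding small simple cycle separators for 2-connected planar graphs. *J. Comput. System Sci.* 32, 1986.

[13] R. Özkan and C. Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac-Rice formulas. arXiv:2609.32695.

[14] X. Qi, Y. Wei, F. Yu, and M. Lecha. Expressivity saturation: reduced affine region usage under increasing task complexity. arXiv:2606.21687.

[15] M. Stargalla, C. Hertrich, and D. Reichman. The computational complexity of counting linear regions in ReLU neural networks. arXiv:2505.16716.

[16] G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

[17] X. Yang and Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.

[18] C. Yun, S. Sra, and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*, 2019.

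[19] L. Zanotti. Linear-size neural network representation of piecewise affine functions in $\mathbb R^2$. Preprint, 2025.

[20] C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

## A Proofs of Various Lemmas

In the appendices, $c$ and $C$ denote positive constants depending only on $d$ and $\gamma$, except where $c$ names a child node. They may change from line to line.

### A.1 Proof of Lemma 1

Start with $Q$ and insert the neurons one at a time, in order of layer. On each current leaf the new pre-activation is affine. Split the leaf if this function takes both signs there. At the end, the on/off pattern is constant on the interior of each leaf, and different leaves have different patterns. So there are at most $k$ leaves. The output is affine on each, and one more split per leaf gives a tree that signs it.

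A network with one hidden layer can be written as an affine function plus $\sum_Hw_H|a_H|$, where the affine functions $a_H$ vanish on distinct hyperplanes $H$ and all $w_H\neq0$. Its linear regions are exactly the cells of this arrangement, so we insert these hyperplanes instead of the neurons. When $d=1$, we insert the breakpoints. $\square$

### A.2 Proof of Lemma 2

Each piece has constant sign on the segment $[x,x']$, and at every point $f$ equals one of its pieces. Within the segment, the open set $\{f>0\}$ is therefore the union of the closed sets $\{f=a\}$ over the positive pieces $a$. Hence it is empty or the whole segment. $\square$

### A.3 Proof of Lemma 3

The set $\mathcal B$ where $f$ is not locally affine is a finite plane graph, whose edges are segments, rays and lines. The pieces on the two sides of an edge differ, so there is no vertex of degree $1$. At a vertex of degree $2$, both edges lie in the line where the two adjacent pieces agree, so we may erase the vertex.

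Take a large triangle $T$ whose corners avoid $\mathcal B$. Choose it so that its interior contains the bounded set and all vertices, and meets every edge. Outside $T$, the set $\mathcal B$ consists of disjoint rays, so distinct components of $T\setminus\mathcal B$ are not joined outside $T$.

The graph $(\mathcal B\cap T)\cup\partial T$ thus has at most $p+1$ faces. All but three of its $V$ vertices have degree at least $3$, so Euler's formula gives $V\le2p+1$. Triangulating without new vertices gives at most $4p$ triangles, on each of which $f$ is affine. Cutting along the zero line divides each into at most three triangles of the required kind. $\square$

## B Statement and Proof of a Generalization of Theorem 4(a)

For the upper bounds in (a) and (b), project the data injectively onto a line and interpolate with $m$ ReLUs. The lower bound in (a) follows from Lemma 1 and the next theorem. So do the lower bounds for $d=1$ and for one hidden layer.

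**Theorem 8.** *The probability that some function signed by a cutting tree with at most $k$ leaves fits at least $(\frac12+\gamma)m$ of the random points is at most $\exp(Ck-\gamma^2m/2)$.*

For a convex body $A$ and an affine function $a$, put $\|a\|_A=\max_{x\in A}|a(x)|$. Define
$$\operatorname{dist}(A,B)=\sup_{a\ne0}\Big|\log\frac{\|a\|_A}{\|a\|_B}\Big|.$$
This satisfies the triangle inequality and is invariant under invertible affine maps. By John's theorem, such a map puts any given body between the centered balls of radii $1$ and $d$. We then call the body *round*.

**Lemma 9.**

*(i) If $B\subset A$, then $\operatorname{dist}(A,B)\le\log(3d\operatorname{vol}A/\operatorname{vol}B)$.*

*(ii) An $r$-separated subset of a $\operatorname{dist}$-ball of radius $R$ has size bounded in terms of $d,r,R$.*

*(iii) For each $\eta\in(0,1)$ there are $r\in(0,\frac12]$ and, for each body $B$, an open set $B^-$ with the following property. If $\operatorname{dist}(A,B)\le r$, then $B^-\subset A$ and $\operatorname{vol}B^-\ge(1-\eta)\operatorname{vol}A$.*

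*Proof.* (i) Suppose $\|a\|_B=1$ and $\|a\|_A=t>1$. Then $B$ lies in a slab whose width is at most $2/(t-1)$ times the width of $A$ in the same direction. By convexity, $\operatorname{vol}A$ is at least the width of $A$ times its largest parallel section, divided by $d$. Hence $\operatorname{vol}B/\operatorname{vol}A\le2d/(t-1)$, which gives (i).

(ii) We may assume that the center of the ball is round. The norms $\|\cdot\|_A$ of bodies in the ball are then uniformly equivalent to a fixed Euclidean norm on the space of affine functions. Their logarithms are uniformly bounded and uniformly Lipschitz on its unit sphere. Apply the Arzelà–Ascoli theorem.

(iii) Assume that $B$ is round. Testing with linear functions shows that $A$ lies in the centered ball of radius $2d$. Testing with $\langle u,x\rangle+2d$, for unit vectors $u$, shows that the support functions of $A$ and $B$ differ by at most $s=3d(e^r-1)$. Thus $(1-s)B\subset A\subset(1+s)B$. Take $r$ small and let $B^-$ be the interior of $(1-s)B$. $\square$

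For $x$ in the interior of a convex body $K$, the *Macbeath region* is $M_K(x)=K\cap(2x-K)$. Its *half* is its image under scaling by $\frac12$ about $x$. Let $x_K$ maximize $\operatorname{vol}M_K(x)$. We include proofs of the standard facts that we need.

**Lemma 10.**

*(i) If $y$ lies in the half of $M_K(x)$, then $M_K(x)$ and $M_K(y)$ are at distance at most $\log3$, and their volumes differ by a factor of at most $2^d$.*

*(ii) The function $(\operatorname{vol}M_K(x))^{1/d}$ is concave, and $\operatorname{vol}M_K(x_K)\ge2^{-d}\operatorname{vol}K$.*

*(iii) If $K$ is a child of $K^+$ in a cutting tree and $x\in\operatorname{int}K$, then $\operatorname{vol}M_{K^+}(x)\le2\operatorname{vol}K$.*

*Proof.* (i) Put $D_x=M_K(x)-x=\{w:x\pm w\in K\}$, and write $y=x+u/2$ with $u\in D_x$. The identities
$$y\pm\tfrac12w=\tfrac12(x+u)+\tfrac12(x\pm w),\qquad x\pm\tfrac23w=\tfrac23(y\pm w)+\tfrac13(x-u)$$
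give $\frac12D_x\subset D_y\subset\frac32D_x$, and hence the volume bound. Next, $\|a\|_{M_K(x)}=|a(x)|+\omega_x$, where $\omega_x$ is the maximum of the linear part of $a$ on $D_x$. The distance bound follows from $|a(x)-a(y)|\le\frac12\omega_x$ and $\frac12\omega_x\le\omega_y\le\frac32\omega_x$.

(ii) We have $M_K((1-s)x+sx')\supset(1-s)M_K(x)+sM_K(x')$, so concavity follows from the Brunn–Minkowski inequality. By Fubini's theorem, $\int_K\operatorname{vol}M_K(x)\,dx=2^{-d}(\operatorname{vol}K)^2$.

(iii) The body $M_{K^+}(x)$ is symmetric about $x$. The half-space defining $K$ contains $x$, so it contains at least half the volume of this body. $\square$

The next lemma is the main step. Its bounds do not depend on the size or depth of the tree.

**Lemma 11.** *There is $\kappa=\kappa(d)\ge1$ with the following property. Given a cutting tree and $v\in(0,1)$, let $\mathcal M$ be the set of all Macbeath regions of its nodes that have volume at least $2^{-d}v$. Then:*

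*(i) Every leaf of volume at least $v$ is within distance $\kappa$ of a member of $\mathcal M$.*

*(ii) We have $Q\in\mathcal M$, and every member is joined to $Q$ by a chain in $\mathcal M$ with steps of length at most $\kappa$.*

*(iii) The set $\mathcal M$ is covered by at most $2\cdot4^d/v$ balls of radius $\kappa$.*

*Proof.* (i) For a leaf $K$, use $M_K(x_K)$ together with Lemmas 10(ii) and 9(i).

(ii) Starting from $M_K(x)$, move $x$ to $x_K$ along a segment in small steps. By Lemma 10(i) and (ii), the steps have length at most $\log3$ and stay in $\mathcal M$. If $K$ has a parent $K^+$, pass to $M_{K^+}(x_K)$. This body contains $M_K(x_K)$, and by Lemma 10(ii) and (iii) its volume is at most $2^{d+1}$ times as large. So this step is bounded, by Lemma 9(i). Repeating, we arrive at $M_Q(x_Q)=Q$.

(iii) Consider the members with volume in $[s,2s)$. Choose a maximal subfamily whose halves are pairwise disjoint. All halves lie in $Q$, so this subfamily has at most $2^d/s$ members.

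The half of any member $M_K(x)$ in this range shares a point $y$ with the half of a chosen member $M_{K'}(x')$. Then $y$ is interior to both $K$ and $K'$. Two nodes of a tree whose interiors meet are nested, so $M_K(y)$ and $M_{K'}(y)$ are nested too. By Lemma 10(i), their volumes differ by a factor of at most $2\cdot4^d$. Lemmas 9(i) and 10(i) now bound $\operatorname{dist}(M_K(x),M_{K'}(x'))$ in terms of $d$. Summing $2^d/s$ over $s=2^{i-d}v$, for $i\ge0$, proves (iii). $\square$

*Proof of Theorem 8.* Put $\eta=\gamma/2$ and $v=\eta/k$, and take $r$ from Lemma 9(iii). Fix a maximal $r$-separated set of convex bodies containing $Q$. Make it a graph by joining bodies at distance at most $3\kappa$. By Lemma 9(ii), the degrees are bounded by a constant $\Delta$.

Let $f$ be signed by a tree with at most $k$ leaves. Let $\mathcal A$ be the set of vertices within distance $2\kappa$ of a member of the corresponding family $\mathcal M$. Every body is within distance $r\le\kappa$ of a vertex. So by Lemma 11(ii), $\mathcal A$ is connected and contains $Q$. By Lemmas 11(iii) and 9(ii), $|\mathcal A|\le Ck$.

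Traversing a spanning tree shows that $\mathcal A$ is the vertex set of a walk from $Q$ with at most $2Ck$ steps. There are therefore at most $(\Delta+1)^{2Ck}$ possibilities for $\mathcal A$.

By Lemma 11(i), each leaf of volume at least $v$ is within distance $r$ of some $B\in\mathcal A$. On the set $B^-$, which lies in the interior of that leaf, put $g=1$ if $f\ge0$ on this interior, and $g=-1$ otherwise. Put $g=0$ everywhere else. The leaves of volume less than $v$ have total volume at most $\eta$, so
$$fg\ge0\ \text{ on }Q,\qquad\operatorname{vol}\{x\in Q:g(x)=0\}\le2\eta .$$
The function $g$ is determined by $\mathcal A$ and a map $\mathcal A\to\{-1,0,1\}$. Hence all functions $g$ obtained in this way form a deterministic set of size at most $e^{Ck}$.

If $f$ fits $(x_i,y_i)$, then $y_ig(x_i)\ge0$. For fixed $g$, the latter events are independent and have probability at most $\frac12+\eta$. By Hoeffding's inequality, at least $(\frac12+\gamma)m$ of them occur with probability at most $e^{-\gamma^2m/2}$. A union bound finishes the proof. $\square$

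## C Proof of Theorem 4(b)

It remains to prove the lower bound for $d=2$. We use Miller's theorem [12] in the following form. *Suppose a triangulated plane graph with $V$ vertices has non-negative face weights that sum to $1$, none exceeding $\frac23$. Then it has a simple cycle of length $O(\sqrt V)$ such that the faces inside and the faces outside each weigh at most $\frac23$.*

Call a labeling of a finite planar set *$k$-simple* if the set is covered by $k$ pairwise disjoint closed triangles, each containing at least one point and only one label.

**Lemma 12.** *Any set of $m$ points in the plane has at most $\exp(Ck^{3/4}m^{1/4})$ labelings that are $k$-simple.*

*Proof.* We may assume $k\le m$. Let $\Phi(k,m)$ be the logarithm of the largest possible number of such labelings, so that $\Phi(1,m)=\log2$.

For $k\ge2$, enclose the $k$ triangles in a large triangle. Extend to a triangulation with $3k+3$ vertices that has the $k$ triangles as faces, and give each of them weight $1/k$. Miller's theorem gives a simple polygon with $O(\sqrt k)$ sides that has $k_1\le\frac23k$ of them inside and $k_2=k-k_1\le\frac23k$ outside. After a slight shrinking or enlargement of the triangles beforehand, and a generic choice of vertices, no data point lies on this polygon.

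The inside of the polygon is a union of $O(\sqrt k)$ triangles, and half-planes cut out at most $(m+1)^2$ subsets of the points. So there are at most $(m+1)^{C\sqrt k}$ choices for $k_1$ together with the set of points inside. Hence
$$\Phi(k,m)\le C\sqrt k\log(m+1)+\max\{\Phi(k_1,m_1)+\Phi(k_2,m_2)\},$$
where the maximum is over $k_1,k_2$ as above and $m_1+m_2=m$.

Unfold this recursion into a binary tree with values $(k_u,m_u)$ at its nodes. For each $s\ge0$, the nodes with $(3/2)^s\le k_u<(3/2)^{s+1}$ form an antichain. There are thus at most $k(2/3)^s$ of them, and their values $m_u$ sum to at most $m$. By the bound $\log(m_u+1)\le Cm_u^{1/4}$ and Hölder's inequality, they contribute at most
$$C(3/2)^{s/2}\big(k(2/3)^s\big)^{3/4}m^{1/4}=C(2/3)^{s/4}k^{3/4}m^{1/4}.$$
Summing over $s$ proves the lemma. $\square$

Now let $f$ have at most $p$ linear regions. Apply Lemma 3 to a neighborhood of the data. Translate $f$ and the triangles by a small generic vector, so that fitted points remain fitted and no data point lies on an edge. Shrink the triangles slightly and discard the empty ones.

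This gives a $k$-simple labeling, with $k\le12p$, that agrees with $y_i$ at every fitted point. Condition on the $x_i$. By Lemma 12 and Hoeffding's inequality, some such labeling agrees with at least $(\frac12+\gamma)m$ labels with probability at most
$$12p\,\exp\big(Cp^{3/4}m^{1/4}-2\gamma^2m\big).$$
This tends to $0$ when $p\le cm$ and $c$ is small. $\square$

## D Proof of Theorem 6

### D.1 Proof of Lemma 7

By induction, the cubes of all descendants of $u$ lie in the concentric double $2J_u$. Put $\beta=1/(4d+2)$. We use two properties of the cubes.

**(P1)** In the coordinates where $J_u=[-1,1]^d$, every side of the cube of a proper descendant of $u$ misses $[-\beta,\beta]$.

**(P2)** Suppose $u$ and $u'$ are incomparable, meaning that they are distinct and neither descends from the other. Then $J_{u,k}\cap J_{u',k}=\emptyset$, except possibly when one of them is the roof child of a node $w$ and the other is the child $(k,+)$ of $w$ or a descendant of that child.

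To check these, work in the coordinates of a node $w$ and consider the $k$th side of $2J_c$ for each child $c$. It lies:

- within $2\rho^2$ of $\pm1$, if $c=(k,\pm)$;
- within $\rho^2$ of $\nu/(2d+1)$, if $c$ is any other wall child;
- within $2\rho$ of $1$, if $c$ is the roof child.

This gives (P1). It also shows that these sides are pairwise disjoint, except for those of the roof child and of $(k,+)$. By (P1), the proper descendants of the roof child avoid $[1-\beta\rho,1+\beta\rho]$, and $\beta\rho>2\rho^2$. Taking $w$ to be the last common ancestor of $u$ and $u'$ gives (P2).

Applying (P1) at the root proves the second claim of the lemma, with $\delta=\beta/10$. For the first claim, take distinct boxes of nodes $u$ and $u'$.

- *The nodes are equal.* The boxes are integer translates in directions where they are short, so they are disjoint.
- *The node $u'=c$ is a child of $u$.* If a box of $c$ meets the box $B$ of $u$, their floors agree in all directions of $K_c$. So that box is $B_c$.
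- *The node $u'$ is a proper descendant of a child $c$ of $u$.* In direction $j_c$, boxes of $u$ have floor in $\{1,\dots,n\}$, while boxes of $u'$ have floor $1-a$ or $n+a$. So they are disjoint.
- *The nodes are incomparable, and the exception in (P2) does not occur.* Since $d\ge3$, some direction is long for neither box. Their sides in that direction are disjoint.
- *The node $u$ is a roof child and $u'$ is its sibling $(k,+)$.* By the choice of long directions, the set $\{k,j_u,j_{u'}\}$ has only two elements. In any other direction, the sides are disjoint by (P2).
- *The node $u$ is a roof child and $u'$ is a proper descendant of its sibling $c=(k,+)$.* In direction $j_c$, boxes of $u$ lie in $(0,n+2)$, while boxes of $u'$ lie in $(-1,0)$ or $(n+2,n+3)$. So they are disjoint. $\square$

### D.2 Accuracy and Size

After the adjustments in §4.2, each positive point to be fitted is interior to a box of height $1$. So $f=1$ there once $\Lambda$ is large. Each negative point lies outside all boxes, so $f=0$ there. Thus $f-\frac12$ fits the required points.

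The boxes of one node are disjoint, as are the added tiny cubes. Within each such family, the maximum of the functions $\max\{0,f_B\}$ equals their sum. Each $f_B$ is a minimum of $2d+1$ affine functions, and the number of families depends only on $d$. So (1) is computed by a network with $O(|X|)$ neurons and a depth depending only on $d$.

### D.3 Counting the Linear Regions

Distinct boxes that meet have depths differing by exactly one. Hence *no point lies in three boxes, and the other boxes meeting a given box are pairwise disjoint.* We also record how $B_c$ sits relative to $B$.

- In direction $j_c$, the side of $B$ is interior to the side of $B_c$.
- If $c=(i,\pm)$, then in direction $i$ the side of $B_c$ is a proper subinterval of the side of $B$, sharing the corresponding endpoint. In directions other than $i$ and $j_c$, it is interior to the side of $B$.
- If $c$ is the roof child, then in every direction other than $j_c$ the two sides overlap, and each contains exactly one endpoint of the other.

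**Step 1: three kinds of sets.** For $t\in[0,d]$, let $\tau^t$ act on each coordinate by moving every left endpoint of a side by $t/\Lambda$ and every right endpoint by $-t/\Lambda$. Interpolate linearly between endpoints, and translate beyond the extreme ones. For large $\Lambda$, this is a homeomorphism depending continuously on $t$, and
$$\tau^t(B)=\{\Lambda\varphi_B\ge t\}\quad\text{for every box }B .$$

The *ground* is the complement of the union of all boxes. There $f=0$.

The *roof* of $B$ is the image under $\tau^{h_B}$ of the set $R_B$ obtained from $\operatorname{int}B$ by removing all taller boxes. Near any point of the roof, $f_B=h_B$, and $f_{B'}\le h_B$ for all $B'$. So $f$ is constant there.

Finally, let $F$ be the relative interior of a facet of $B$, lying in the hyperplane $\Pi$. For $y\in\Pi$, let $g(y)$ be the largest height of a box that contains $y$ and has no facet in $\Pi$. Put $g(y)=0$ if there is no such box. The *wall* of $F$ is
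$$\{\tau^t(y):\ y\in F,\ \ g(y)<t<h_B\}.$$
Near a point $x=\tau^t(y)$ of this set, $f_B=\Lambda\ell_\Pi$, and $f_B(x)=t$. A box $B'$ with a facet in $\Pi$ satisfies $f_{B'}\le\Lambda\ell_\Pi$ everywhere. Any other box has $h_{B'}<t$ or $y\notin B'$, so $f_{B'}(x)<t$. Thus $f=\Lambda\ell_\Pi$ near $x$.

**Step 2: every linear region meets one of these sets.** A linear region is open. It therefore contains a point $x$ at which the constants $0,1,\dots,d$ and the functions $\Lambda\ell_\Pi$ all take different values. If $f(x)=0$, then $x$ is in the ground.

Otherwise, write $t=f(x)=f_B(x)$ and $y=(\tau^t)^{-1}(x)$. If $t=h_B$, then $y\in R_B$. If not, then $t=\Lambda\ell_\Pi(x)<h_B$ for a facet of $B$, and $y$ lies in its relative interior. Every box $B'$ with no facet in $\Pi$ has $f_{B'}(x)<t$, so $g(y)<t$. Thus $x$ is in a wall.

**Step 3: each of these sets is connected.** Since no three boxes meet, the nerve theorem shows that their union is homotopy equivalent to a graph. Its cohomology in degree $d-1\ge2$ vanishes. By Alexander duality, the ground is connected.

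For roofs and walls, call a box $B'$ a *notch* for a relatively open box $U$ if, in some direction of $U$, the side of $B'$ contains exactly one endpoint of the side of $U$. Then $U\setminus B'$ is connected. Indeed, each of its points can be moved in that direction into the slab of $U$ that $B'$ misses.

Removing finitely many pairwise disjoint notches also leaves $U$ connected. This follows by induction from the Mayer–Vietoris sequence: two connected open sets whose union is the contractible set $U$ have connected intersection.

The taller boxes that meet $B$ are the boxes $B_c$ with $c=(i,\pm)$. Each is a notch for $\operatorname{int}B$ in direction $i$. So $R_B$ is connected, and hence so is the roof.

In a wall, the heights are integers, so we may slide $t$ to $h_B-\frac12$ while keeping $y$ fixed. It is therefore enough to show that $\{y\in F:g(y)<h_B\}$ is connected. This set is obtained from $F$ by removing the boxes of height at least $h_B$ that have no facet in $\Pi$. Let $i$ be the direction normal to $F$. Of the two boxes $B_{(i,\pm)}$, one has a facet in $\Pi$ and the other misses $F$. The remaining candidates are:

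- a box $B_{(k,\pm)}$ with $k\ne i$, which is a notch in direction $k$;
- the box $B_c$ of the roof child, which is a notch in any direction other than $i$ and $j_c$;
- if $B$ belongs to a roof child $u$, the boxes of the parent node that meet $B$, which are notches in any direction other than $i$ and $j_u$.

Such directions exist because $d\ge3$, and these boxes are pairwise disjoint. So the wall is connected.

By Step 1, the ground, each roof and each wall therefore lies in a single linear region.

**Step 4: merging.** Let $B$ belong to a node that is not a leaf. If $c$ is its roof child, then $B$ and $B_c$ have the same height. They also have a common interior point, which lies in no third box. So their roofs meet.

If $c$ is the wall child corresponding to $F$, then $F$ meets the relative interior of the facet of $B_c$ in $\Pi$. At a common point $y$ we have $g(y)=0$, so both walls contain $\tau^{1/2}(y)$.

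By induction, every roof or wall lies in the same linear region as a roof or wall of a leaf box or of an added tiny cube. There are $(2d+1)^{d-1}$ leaves with at most $n$ boxes each, and at most $q$ tiny cubes. Each box has $2d$ walls and one roof. Adding one region for the ground gives the stated bounds. $\square$

## E Proofs of Theorem 4(c) and Corollary 5

### E.1 The Upper Bound

Divide $Q$ into $n^d$ equal cells, where $n\le n_*:=\lceil m^{2/(d+1)}\rceil$. Let $Y$ be the number of pairs of data points that share a cell. The indicators of these events are pairwise independent, so $\operatorname{Var}Y\le\mathbb EY=\binom m2n^{-d}$. This mean tends to infinity. By Chebyshev's inequality, with probability tending to $1$ the number of crowded points satisfies
$$q\le2Y\le2m^2/n^d .$$

For $n=n_*$ we get $q\le2n_*$, and Theorem 6 fits all points with $O(n_*)$ linear regions. If $n=\lceil(2m/\varepsilon)^{1/d}\rceil$ is smaller than $n_*$, use that value instead. Then $q\le\varepsilon m$, and it suffices to fit the uncrowded points. $\square$

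### E.2 The Lower Bound

Let $f$ have at most $p$ linear regions, and hence at most $p$ pieces.

**The case $\varepsilon>1/50$.** One affine function has at most $(m+1)^C$ possible sign patterns on $m$ points. A list of $p$ affine functions takes at most $Cp^d$ sign vectors on $\mathbb R^d$. By Lemma 2, the number of possible sets $\{i:f(x_i)>0\}$ is at most
$$(m+1)^{Cp}\,2^{Cp^d}.\tag2$$
If $p\le cm^{1/d}$ with $c$ small, then (2) multiplied by $e^{-2\gamma^2m}$ tends to $0$. Hoeffding's inequality and a union bound give the claim.

**The case $\varepsilon\le1/50$.** Divide $Q$ into $N=n^d$ equal cells, where
$$n=\Big\lfloor\min\Big\{\Big(\frac m{24\varepsilon}\Big)^{1/d},\ \Big(\frac{m^2}{\log m}\Big)^{1/(d+1)}\Big\}\Big\rfloor .$$
For large $m$ we have $N\ge m$. Call a cell *mixed* if it contains exactly two data points and their labels differ. The expected number of mixed cells is
$$\frac{m(m-1)}{4N}\Big(1-\frac1N\Big)^{m-2}\ \ge\ \frac{m(m-1)}{4eN},$$
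which tends to infinity.

Two given cells are both mixed with probability
$$\frac{m(m-1)(m-2)(m-3)}{16N^4}\Big(1-\frac2N\Big)^{m-4}.$$
This is at most $(1-1/N)^{-4}$ times the square of the probability for one cell. By Chebyshev's inequality, with probability tending to $1$ there are at least $m^2/(12N)$ mixed cells.

Since $\varepsilon m\le m^2/(24N)$, a network with at most $\varepsilon m$ errors fits both points in at least $m^2/(24N)$ mixed cells. By Lemma 2, each of these cells meets the zero hyperplane of a non-constant piece of $f$.

A hyperplane meets at most $Cn^{d-1}$ closed cells. The set of cells that it meets is determined by its signs at the grid vertices, so there are at most $m^C$ such sets. Any $t$ given cells all contain two or more points with probability at most $(m/N)^{2t}$. Put $\mu=m^2/n^{d+1}$, so that $\mu\ge\log m$. The probability that some hyperplane meets $t$ mixed cells is at most
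$$m^C\binom{Cn^{d-1}}t\Big(\frac mN\Big)^{2t}\le m^C\Big(\frac{eC\mu}t\Big)^t .$$
This tends to $0$ for $t=\lceil C'\mu\rceil$, where $C'$ is a large constant. Hence, with probability tending to $1$, we have $pt\ge m^2/(24N)$, and so $p\ge cn$. $\square$

### E.3 Proof of Corollary 5

Suppose every labeling of some $m$ points can be fitted with at most $p$ linear regions.

- For $d=1$, alternating labels give $m\le p+1$.
- For $d=2$, Appendix C gives $2^m\le12p\exp(Cp^{3/4}m^{1/4})$, so $m=O(p)$.
- For $d\ge3$, the quantity (2) is at least $2^m$, so $m=O(p^d)$.

Conversely, interpolation along a line fits every labeling of $p-1$ points. For $d\ge3$, Theorem 6 fits every labeling of the $n^d$ cell centers of a grid with $n=\lfloor(p-1)/(2d+1)^d\rfloor$. $\square$
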